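# Saddle avoidance for analytic iterations of deficient rank, with applications to multigrid optimization and alternating minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gauss–Seidel and multigrid methods use curvature only along fixed test directions, and their known second-order guarantees are correspondingly weak. It is shown that, for two classes of analytic problems with compact level sets, this information yields the full second-order necessary conditions from almost every starting point. The first result concerns exact minimization over test subspaces, visited periodically or at random, when the objective is convex with positive curvature along each subspace. The second concerns a multigrid trust-region method and entire objectives, such as polynomials. It needs no convexity, but excludes countably many initial radii and assumes that the least test curvature is nonzero at critical points. Both rest on a rank argument which shows that an analytic self-map of a connected open set almost never converges to an unstable fixed point, even if its Jacobian is singular everywhere. Examples show that the first result fails for $C^\infty$ objectives, and for polynomials that are not convex along the subspaces.

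**Keywords:** nonlinear optimization, convergence to local minimizers, multilevel problems, block coordinate descent.

## 1 Introduction

Many algorithms for the nonconvex problem

$$\min_{x\in\Omega} f(x),\qquad \Omega\subseteq\mathbb R^n \text{ open}, \tag{1.1}$$

minimize $f$, or a model of $f$, over a few fixed subspaces in turn. Nonlinear Gauss–Seidel, alternating least squares and multigrid are of this kind. One would like them to find local minimizers, but they measure curvature only inside these subspaces. Gratton, Sartenaer and Toint [5] studied this difficulty for trust-region methods and obtained limit points that are *weakly* second-order critical, meaning that the curvature is nonnegative along the test directions. This property can be far from minimality. For the elasticity problem of Section 4 it holds at every equilibrium, stable or not.

Full second-order guarantees can be obtained by adding an eigenvalue computation [3] or by randomizing the subproblem solver [4]. Another approach leaves the method alone and shows that the starting points attracted by strict saddles form a null set. Lee et al. [7] did this for iteration maps with nonsingular Jacobian. Their results cover coordinate gradient methods with short steps, as do those of [14] and, for random orders, [2]. Muşat and Boumal [10] work with the weaker requirement that preimages of null sets be null.

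Exact minimization over a subspace violates even this requirement, because it maps the whole space into a submanifold. The result of a red–black Gauss–Seidel sweep, for instance, does not depend on the initial values of the red variables. An open set could therefore be sent into the stable manifold of a saddle. Li, Zhu and Tang [8] rule this out for two blocks under a full-rank hypothesis on the off-diagonal block of the Hessian, and otherwise add a proximal term to the method.

Our purpose is to show that analyticity makes such hypotheses and modifications unnecessary. The idea is that the generic rank of the iterated map can drop only finitely often. Once it has stopped dropping, the variations of an iterate that can be produced by moving the starting point are the same as those that can be produced by moving a recent iterate. Near a saddle, the latter include an unstable direction. We deduce the following results, none of which assumes that saddles are isolated or nondegenerate.

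- The nonsingularity hypothesis of [7] can be deleted for analytic self-maps of connected open sets and for rational maps (Theorem 3.3).
- Let $f$ be analytic with compact level sets, and convex with positive curvature along subspaces that span $\mathbb R^n$. Then exact subspace minimization, in periodic or random order, converges to a second-order critical point from almost every starting point (Theorem 3.6). The number, sizes and overlaps of the subspaces are arbitrary.
- Let $f$ be entire with compact level sets, with nonzero least test curvature at each critical point. Then the same conclusion holds for a multigrid trust-region method, for all but countably many initial radii (Theorem 3.8).

The algorithms are stated in Section 2 and analysed in Section 3. Section 4 contains applications and two counterexamples, and Section 5 discusses what remains open.

## 2 Two algorithms with incomplete curvature information

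We write $g(x)$ and $H(x)$ for the gradient and Hessian of $f$. We are given nonzero *test subspaces* $V_1,\dots,V_m$ with

$$V_1+\dots+V_m=\mathbb R^n, \tag{2.1}$$

and $\Pi_i$ denotes the orthogonal projector onto $V_i$. Let $\mathcal D$ be the set of unit vectors in $\bigcup_iV_i$. Following [5], the least test curvature is

$$\chi(x)=\min_{d\in\mathcal D}\langle d,H(x)d\rangle .$$

A point where $g$ vanishes is *weakly second-order critical* if $\chi\ge0$ there. It is *second-order critical* if $H$ is positive semidefinite there, and a *strict saddle* if $H$ has a negative eigenvalue.

The first algorithm is the classical method of successive subspace correction.

> **Algorithm 2.1: Exact subspace minimization**
>
> **Step 0: Initialization.** A point $x_0\in\Omega$ and a sequence $(i_t)_{t\ge0}$ in $\{1,\dots,m\}$ are given. Set $t=0$.
>
> **Step 1: Correction.** Let $x_{t+1}=T_{i_t}(x_t)$, where $T_i(x)$ minimizes $f$ on $\Omega\cap(x+V_i)$. Increase $t$ by one and repeat.

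When $f$ is not convex along the test subspaces, we take $\Omega=\mathbb R^n$ and work with the model

$$m_x(s)=f(x)+\langle g(x),s\rangle+\tfrac12\langle s,H(x)s\rangle .$$

Fix a *cycle*, that is, a list of $\ell$ indices in which each of $1,\dots,m$ appears at least once. If $\chi(x)>0$, let $c(x)$ be the step obtained from $s=0$ by minimizing $m_x$ along the subspaces of the cycle in turn. Then

$$T(x)\stackrel{\rm def}{=}x+c(x)=x-B(x)g(x), \tag{2.2}$$

where the entries of $B(x)$ are polynomials in those of $H(x)$ divided by $Q(x)$, the product over the cycle of the determinants of $H(x)$ restricted to $V_i$. We use (2.2) to define $c$ and $T$ wherever $Q\neq0$. We also fix a countable dense subset $\mathcal D_0=-\mathcal D_0$ of $\mathcal D$, and abbreviate $g(x_k)$ to $g_k$, and similarly for $H$, $\chi$ and $c$.

> **Algorithm 2.2: Trust-region subspace minimization**
>
> **Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $\eta\in(0,1)$ and $0<\gamma_1<1<\gamma_2$. Set $k=0$.
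>
> **Step 1: Step calculation.** Stop if $g_k=0$ and $\chi_k\geq0$. Otherwise:
>
> (a) If $\chi_k>\|g_k\|$, take the *full* step $s_k=c_k$ when $\|c_k\|\le\Delta_k$. When $\|c_k\|>\Delta_k$, take the *truncated* step $s_k=\pm\Delta_kc_k/\|c_k\|$, with the sign chosen so that $\langle g_k,s_k\rangle\le0$.
>
> (b) If $\chi_k<-\|g_k\|$, take $s_k=\Delta_kd$ for some $d\in\mathcal D_0$ with $\langle d,H_kd\rangle\le\frac12\chi_k$ and $\langle g_k,d\rangle\le0$.
>
> (c) If $|\chi_k|\le\|g_k\|$, take $s_k=-2^{-j}\Delta_kg_k/\|g_k\|$ with the least integer $j\ge0$ for which the model decreases by at least $\frac12\|g_k\|\|s_k\|$.
>
> **Step 2: Acceptance and radius update.** Let $\delta_k=f(x_k)-m_{x_k}(s_k)$. If $f(x_k)-f(x_k+s_k)\ge\eta\delta_k$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\gamma_2\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$. Increase $k$ by one and return to Step 1.

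If the algorithm stops, we regard the sequence of iterates as constant from then on. As in [5], negative curvature is sought only in $\mathcal D$. Unlike there, the steps in case (a) are not required to achieve a Cauchy decrease, so we prove the convergence properties we need directly.

## 3 Asymptotic second-order properties

Our assumptions on the objective are as follows. AF.1 is used for both algorithms, AF.2 only for the first, and AF.3 only for the second.

**AF.1** $f$ is real analytic on $\Omega$, and the sets $\{x\in\Omega\mid f(x)\le\alpha\}$ are compact.

**AF.2** Every slice $\Omega\cap(x+V_i)$ is convex, and $\chi>0$ on $\Omega$.

**AF.3** $\Omega=\mathbb R^n$, and $f$ extends to a holomorphic function on $\mathbb C^n$.

For Algorithm 2.1 we also need two assumptions on the order of the subspaces.

**AA.1** Every initial segment $(i_0,\dots,i_{p-1})$ reappears in $(i_t)$ infinitely often.

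**AA.2** There is a $\kappa_{\rm len}>0$ such that, for every $t$, all of $1,\dots,m$ occur among $i_t,\dots,i_{t+\lambda(t)-1}$, where $\lambda(t)=\lceil\kappa_{\rm len}\log(t+2)\rceil$.

Both hold when a cycle is repeated. They hold with probability one for a concatenation of independent uniform random permutations. They also hold with probability one for independent draws from a fixed distribution that charges every index. In that case a window of length $C\log t$ misses an index with probability $O(t^{-2})$ if $C$ is large, and AA.2 follows from the Borel–Cantelli lemma.

We call a subset of $\mathbb R^n$ *thin* if it is covered by countably many Lipschitz hypersurfaces. Thin sets have measure zero, and countable unions of thin sets are thin. By an *open cone* we mean a nonempty open subset of $\mathbb R^n\setminus\{0\}$ that is invariant under positive scaling. We begin with two classical criteria.

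**Lemma 3.1** *(i) Suppose that for every $x\in X$ there is an open cone $\mathcal C_x$ such that $x+h\notin X$ for all sufficiently small $h\in\mathcal C_x$. Then $X$ is thin.*

*(ii) If a real analytic function does not vanish identically near any point, its zero set is thin.*

**Proof.** (i) For each $x\in X$ there are a rational vector $a\ne0$ and an integer $j\geq1$ such that $x+h\notin X$ whenever $\|h\|<1/j$ and $\langle h,a\rangle>(1-1/j)\|a\|\|h\|$. Group the points of $X$ according to $(a,j)$, and cut each group into countably many pieces of diameter less than $1/j$. Two points $x,y$ of one piece satisfy $|\langle y-x,a\rangle|\le(1-1/j)\|a\|\|y-x\|$. The piece therefore lies in a Lipschitz graph over $a^\perp$.

(ii) At every zero of the function $\psi$, some partial derivative $\partial^\alpha\psi$, possibly $\psi$ itself, vanishes and has nonzero gradient. For each $\alpha$, the points with this property form a smooth hypersurface. □

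We shall verify the hypothesis of (i) through the following consequence of the definition of the derivative.

**(R)** If the range of $DS(x)$ meets an open cone $\mathcal C$, then $S(x+h)-S(x)\in\mathcal C$ for all sufficiently small $h$ in some open cone.

In the next two results, $T$ is a general map. A fixed point $z$ of $T$ is *unstable* if $DT(z)$ has an eigenvalue of modulus greater than one. The following lemma is the key step. The first paragraph of its proof is the usual cone construction of stable manifold theory [13], and the rank comparison that follows replaces invertibility.

**Lemma 3.2** *Let $T$ and $\Phi$ be $C^1$ maps from open subsets of $\mathbb R^n$ into $\mathbb R^n$. Suppose that, for some integers $p$ and $r$, $\operatorname{rank}DT^p\le r$ wherever $T^p$ is defined. Let $X$ be the set of points $x$ such that the sequence $T^k(\Phi(x))$ is well defined, converges to an unstable fixed point of $T$, and satisfies*

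$$\operatorname{rank}D(T^k\circ\Phi)(x)\ge r\quad\text{for all }k. \tag{3.1}$$

*Then $X$ is thin.*

**Proof.** Let $z$ be an unstable fixed point and $M=DT(z)$. Write $\mathbb R^n=E_+\oplus E_-$, where the invariant subspaces $E_+\ne\{0\}$ and $E_-$ correspond to the eigenvalues of modulus greater than one and at most one. There are numbers $1<\alpha<\beta$ and norms on these subspaces such that $|Mv|\ge\beta|v|$ on $E_+$ and $|Mv|\le\alpha|v|$ on $E_-$. Set

$$|v|=\max(|v_+|,|v_-|),\qquad \mathcal C=\{v\mid |v_+|>|v_-|\},\qquad \epsilon=(\beta-\alpha)/3 .$$

Let $U$ be an open ball about $z$ on which $|DT-M|\le\epsilon$. Every average $N$ of Jacobians of $T$ over $U$ satisfies

$$N\mathcal C\subseteq\mathcal C\quad\text{and}\quad |Nv|\ge(\beta-\epsilon)|v|\ \text{ for } v\in\mathcal C, \tag{3.2}$$

because $|(Nv)_-|\le(\alpha+\epsilon)|v|<(\beta-\epsilon)|v|\le|(Nv)_+|$ on $\mathcal C$. Since $\beta-\epsilon>1$, two orbits that remain in $U$ forever cannot differ by a vector of $\mathcal C$.

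Countably many such balls cover all unstable fixed points. It therefore suffices to fix $U$ and $\tau$, and to consider the set $X'$ of those $x\in X$ with $T^k(\Phi(x))\in U$ for all $k\ge\tau$.

Let $x\in X'$, $y=T^\tau(\Phi(x))$ and $S=T^{p+\tau}\circ\Phi$. The chain rule gives

$$\operatorname{range}DS(x)\subseteq\operatorname{range}DT^p(y).$$

The left side has dimension at least $r$ and the right side has dimension at most $r$, so they are equal. The right side meets $\mathcal C$, by (3.2) applied $p$ times. Hence (R) shows that $S(x+h)-S(x)\in\mathcal C$ for all small $h$ in an open cone. No such point $x+h$ belongs to $X'$, and Lemma 3.1(i) applies. □

For analytic maps, the rank conditions hold automatically outside a thin set.

**Theorem 3.3** *Let $T$ be either*

*(i) a real analytic map of a connected open set $\mathcal O\subseteq\mathbb R^n$ into itself, or*

*(ii) a map $P/Q$ defined on $\mathcal O=\{x\in\mathbb R^n\mid Q(x)\neq0\}$, where $P:\mathbb C^n\to\mathbb C^n$ and $Q:\mathbb C^n\to\mathbb C$ are holomorphic and real on $\mathbb R^n$.*

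*Then the points whose orbit remains in $\mathcal O$ and converges to an unstable fixed point in $\mathcal O$ form a thin set.*

**Proof.** In case (i), let $\mathcal O_k=\mathcal O$ for all $k$. In case (ii), let $\mathcal O_0=\mathbb C^n$ and $\mathcal O_{k+1}=\{z\in\mathcal O_k\mid Q(T^k(z))\ne0\}$. We may assume that no $\mathcal O_k$ is empty, since otherwise there is nothing to prove. A connected complex manifold remains connected when the zero set of a nonzero holomorphic function is removed. Thus every $\mathcal O_k$ is connected in both cases.

Let $r_k$ be the maximal rank of $DT^k$ on $\mathcal O_k$, and choose $p$ so that

$$r\stackrel{\rm def}{=}r_p=\min_kr_k. \tag{3.3}$$

For each $k$, some $r\times r$ minor of $DT^k$ is not identically zero on $\mathcal O_k$. By the identity theorem, it does not vanish on any nonempty open set of real points. Lemma 3.1(ii) shows that (3.1), with $\Phi$ the identity, fails only on a thin set. Lemma 3.2 accounts for the remaining points. □

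We now return to optimization and examine the behaviour of subspace corrections near a strict saddle $x_*$ with $\chi(x_*)>0$. Write $H=H(x_*)$, and set

$$q(v)=\langle v,Hv\rangle,\qquad e(v)=\sqrt{\max(0,-q(v))}.$$

Choose $\kappa\ge1$ such that, for all $v$,

$$\|H\|\le\kappa,\qquad \chi(x_*)\ge1/\kappa,\qquad \|v\|\le\kappa\max_i\|\Pi_iv\|,\qquad e(v)\le\kappa\|Hv\|. \tag{3.4}$$

The third inequality is possible by (2.1), and the fourth follows by diagonalizing $H$. Let $\kappa_1=4\kappa^3$ and $\kappa_2=6\kappa\kappa_1$. For integers $\lambda\ge1$, define

$$\mathcal C_\lambda=\{v\mid \|v\|<\kappa_2\lambda\,e(v)\}.$$

These sets increase with $\lambda$. They are open cones, since (3.4) gives $e(v)\geq1/\kappa$ for a unit eigenvector $v$ with negative eigenvalue. The next lemma is a perturbed form of the energy argument behind the Ostrowski–Reich theorem [11, 12].

**Lemma 3.4** *Let the indices $j_0,\dots,j_{\lambda-1}$ include all of $1,\dots,m$. Suppose that $v_0\in\mathcal C_\lambda$ and that, for $0\le t<\lambda$,*

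$$v_{t+1}-v_t\in V_{j_t},\qquad \|\Pi_{j_t}Hv_{t+1}\|\le\omega\|v_{t+1}\|,\qquad\text{where } 0\le\omega\le(8\kappa\kappa_1\kappa_2\lambda^2)^{-1}. \tag{3.5}$$

*Then $v_\lambda\in\mathcal C_\lambda$ and $e(v_\lambda)\ge\big(1+(\kappa_1\kappa_2\lambda)^{-1}\big)e(v_0)$.*

**Proof.** Let $w_t=v_{t+1}-v_t$, $L=\sum_t\|w_t\|$, $N=\|v_0\|+L$ and $e_0=e(v_0)>0$. Every $v_t$ has norm at most $N$ and lies within $L$ of $v_0$. Since every index occurs, $\|\Pi_iHv_0\|\le\omega N+\kappa L$ for all $i$. By (3.4), $e_0\le\kappa^2(\omega N+\kappa L)$. Using $N\le\kappa_2\lambda e_0+L$ and $\kappa^2\omega\kappa_2\lambda\le\frac12$, we deduce that

$$e_0\le\kappa_1L\quad\text{and}\quad N\le2\kappa_1\kappa_2\lambda L. \tag{3.6}$$

Expanding $q(v_{t+1}-w_t)$ gives

$$q(v_{t+1})=q(v_t)-q(w_t)+2\langle w_t,Hv_{t+1}\rangle. \tag{3.7}$$

We sum this identity and use $\sum_t\|w_t\|^2\ge L^2/\lambda$, (3.5) and (3.6), to obtain

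$$-q(v_\lambda)\ \ge\ e_0^2+\frac{L^2}{\kappa\lambda}-2\omega LN\ \ge\ e_0^2+D,\qquad D=\frac{L^2}{2\kappa\lambda}.$$

Consequently,

$$e(v_\lambda)-e_0\ \ge\ \frac{D}{2e_0+\sqrt D}\ \ge\ \frac{D}{3\kappa_1L}\ =\ \frac{L}{\kappa_2\lambda}.$$

Together with (3.6), this proves the growth estimate. It also gives $\|v_\lambda\|\le\|v_0\|+L<\kappa_2\lambda\,e(v_\lambda)$. □

We next show that the iterates of Algorithm 2.1 converge, using the technique of [1, 16]. It relies on the gradient inequality of Łojasiewicz [9]: if $f$ is analytic near $z$, there are $\theta\in(\frac12,1)$ and $\mu>0$ such that

$$\|g(x)\|\ge\mu|f(x)-f(z)|^\theta\quad\text{for all $x$ near $z$}. \tag{3.8}$$

Below, $\mu$ and $C$ denote positive constants that are independent of the iteration and may change from line to line.

**Lemma 3.5** *Suppose that AF.1, AF.2 and AA.2 hold. Then each $T_i$ is analytic and maps every connected component of $\Omega$ into itself. For every $x_0$, the iterates of Algorithm 2.1 converge to a critical point $x_*\in\Omega$, and $\|x_t-x_*\|=O(t^{-\sigma})$ for some $\sigma>0$.*

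**Proof.** On each slice, $f$ is strictly convex with compact level sets. Thus $T_i(x)$ is the unique point of the slice where $\Pi_ig$ vanishes. It depends analytically on $x$ by the implicit function theorem, and the segment from $x$ to $T_i(x)$ lies in $\Omega$.

By convexity, all segments $[x_t,x_{t+1}]$ lie in the compact set $K=\{f\le f(x_0)\}$. Hence

$$f(x_t)-f(x_{t+1})\ge\mu\|x_{t+1}-x_t\|^2,\qquad \|g(x_{t+1})-g(x_t)\|\le C\|x_{t+1}-x_t\|.$$

Let $t_0=0$ and $t_{k+1}=t_k+\lambda(t_k)$, so that $t_k=O(k^2)$ and $\lambda(t_k)=O(\log k)$. Let $L_k$ be the total length of the steps between $t_k$ and $t_{k+1}$. Set $f_\infty=\lim f(x_t)$ and $\phi_k=f(x_{t_k})-f_\infty$. Each $\Pi_ig$ vanishes after one of these steps, so for large $k$

$$\|g(x_{t_k})\|\le CL_k,\qquad \phi_k-\phi_{k+1}\ge\mu L_k^2/\log k. \tag{3.9}$$

Cover $K\cap\{f=f_\infty\}$ by finitely many neighbourhoods in which (3.8) holds. This gives a $\theta\in(\frac12,1)$ such that $\phi_k-\phi_{k+1}\ge\mu\phi_k^{2\theta}/\log k$ for large $k$. If some $\phi_k$ vanishes, the iterates are eventually constant. Otherwise,

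$$\phi_{k+1}^{1-2\theta}-\phi_k^{1-2\theta}\ \ge\ (2\theta-1)\phi_k^{-2\theta}(\phi_k-\phi_{k+1})\ \ge\ \mu/\log k .$$

Since $1/(2\theta-1)>1$, in both cases $\phi_k=O(k^{-1-5\sigma})$ for some $\sigma>0$. By (3.9) and the Cauchy–Schwarz inequality,

$$\sum_{k\le j<2k}L_j\le C(k\log k)^{1/2}\phi_k^{1/2}=O(k^{-2\sigma}).$$

Summing over dyadic blocks gives $\sum_{j\ge k}L_j=O(k^{-2\sigma})$. The iterates therefore converge at the stated rate, and (3.9) shows that the limit is critical. □

We can now prove our main result on Algorithm 2.1. For a periodic order it could be read off from Theorem 3.3 and the last two lemmas. The general case requires a time-dependent version of the rank argument.

**Theorem 3.6** *Suppose that AF.1 and AF.2 hold, and fix an order satisfying AA.1 and AA.2. Then, for every $x_0\in\Omega$ outside a thin set, the iterates of Algorithm 2.1 converge to a second-order critical point.*

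**Proof.** By Lemma 3.5 we may treat the components of $\Omega$ separately, and so assume that $\Omega$ is connected. Let $S_t=T_{i_{t-1}}\circ\dots\circ T_{i_0}$, let $r_t$ be the maximal rank of $DS_t$ on $\Omega$, and choose $p$ with $r\stackrel{\rm def}{=}r_p=\min_tr_t$. Call $x$ *regular* if $\operatorname{rank}DS_t(x)\ge r$ for all $t$. By Lemma 3.1(ii), the other points form a thin set.

Let $X_\tau$ be the set of regular points $x$ whose iterates $x_t=S_t(x)$ converge to a strict saddle $x_*$ and satisfy

$$\|x_t-x_*\|\le\lambda(t)^{-5}\quad\text{for all }t\ge\tau. \tag{3.10}$$

By Lemma 3.5, it suffices to prove that each $X_\tau$ is thin. We fix $x\in X_\tau$ and verify the hypothesis of Lemma 3.1(i) at $x$. Choose $\kappa$ as in (3.4) for the limit $x_*$. Take it so large that the closed ball of radius $1/\kappa$ about $x_*$ lies in $\Omega$ and the Hessian is $\kappa$-Lipschitz on this ball.

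*We first find a negative curvature direction in the range of $DS_t(x)$.* For any $v$, the vector $v'=DT_i(x_*)v$ satisfies $v'-v\in V_i$ and $\Pi_iHv'=0$. Thus $q(v')\le q(v)$ by (3.7). Choose $u$ with $q(u)<0$. Since every $T_i$ fixes $x_*$, the vector $u_*=DS_p(x_*)u$ also has $q(u_*)<0$.

By AA.1, $S_{t+p}=S_p\circ S_t$ for infinitely many $t$. For these $t$,

$$\operatorname{range}DS_{t+p}(x)=\operatorname{range}DS_p(x_t),$$

because the left side is contained in the right side, and their dimensions are at least $r$ and at most $r$ respectively. The right side contains $DS_p(x_t)u$, which tends to $u_*$. Since $\lambda(t)\to\infty$, there are arbitrarily large $t_0$ for which the range of $DS_{t_0}(x)$ meets $\mathcal C_{\lambda(t_0)}$.

We fix such a $t_0\ge\tau$, so large that for all $t\ge t_0$, with $\lambda=\lambda(t)$,

$$\lambda(t+\lambda)\le2\lambda,\qquad 2\kappa\lambda^{-3}\le(8\kappa\kappa_1\kappa_2\lambda^2)^{-1},\qquad 2\lambda^{-5}+3\kappa^2\kappa_2\lambda^{-4}\le(2\lambda)^{-3}. \tag{3.11}$$

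By (R), if $y=x+h$ with $h$ small in a suitable open cone, the differences $v_t=S_t(y)-x_t$ satisfy

$$v_{t_0}\in\mathcal C_{\lambda(t_0)}\quad\text{and}\quad\|v_{t_0}\|\le\lambda(t_0)^{-5}. \tag{3.12}$$

*We now show that no such $y$ belongs to $X_\tau$.* Suppose that one does. Denote its iterates by $y_t$ and their limit by $y_*$, and let $\rho=\|y_*-x_*\|$. With $t_{k+1}=t_k+\lambda(t_k)$, we claim that for all $k$

$$v_{t_k}\in\mathcal C_{\lambda(t_k)},\qquad e(v_{t_k})\ge e(v_{t_0}),\qquad \rho\le\lambda(t_k)^{-3}. \tag{3.13}$$

For $k=0$, this follows from (3.10) and (3.12). Assume it for $k$, and let $\lambda=\lambda(t_k)$.

For $t\ge t_k$, both $x_t$ and $y_t$ lie within $2\lambda^{-3}\le1/\kappa$ of $x_*$. The algorithm ensures that $v_{t+1}-v_t\in V_{i_t}$ and $\Pi_{i_t}\big(g(y_{t+1})-g(x_{t+1})\big)=0$. Hence (3.5) holds with $\omega=2\kappa\lambda^{-3}$. By AA.2, Lemma 3.4 applies and gives the first two assertions of (3.13) for $k+1$.

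For the third, note that $g(x_*)=g(y_*)=0$, so that $\|H(y_*-x_*)\|\le\kappa\rho^2$. Also, $v_{t_k}$ is within $2\lambda^{-5}$ of $y_*-x_*$. Thus $\|Hv_{t_k}\|\le3\kappa\lambda^{-5}$. Using $v_{t_k}\in\mathcal C_\lambda$, (3.4) and (3.11), we obtain

$$\rho\ \le\ 2\lambda^{-5}+\|v_{t_k}\|\ \le\ 2\lambda^{-5}+3\kappa^2\kappa_2\lambda^{-4}\ \le\ \lambda(t_{k+1})^{-3}.$$

This proves (3.13). Its last assertion forces $\rho=0$, and hence $v_t\to0$. This contradicts $e(v_{t_k})\ge e(v_{t_0})>0$. □

In particular, if one of the random orders described above is used, and $x_0$ is drawn independently from any density on $\Omega$, then the limit is second-order critical with probability one.

We turn to Algorithm 2.2, and first establish its weak second-order properties.

**Lemma 3.7** *Suppose that AF.1 holds with $\Omega=\mathbb R^n$. Then the iterates of Algorithm 2.2 have a weakly second-order critical limit point. If a critical limit point $x_*$ has $\chi(x_*)>0$, then $x_k\to x_*$, and $x_{k+1}=T(x_k)$ for all large $k$, with $T$ given by (2.2).*

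**Proof.** The claims are clear if the algorithm stops, so assume that it does not. The iterates lie in a compact set, and

$$|f(x_k+s_k)-m_{x_k}(s_k)|\le C\|s_k\|^3\quad\text{whenever }\|s_k\|\le1. \tag{3.14}$$

In case (a), let $L$ be the total length of the $\ell$ corrections that make up $c_k$. A correction $w$ decreases the model by $\frac12\langle w,H_kw\rangle$, and it annihilates the projection of the model gradient on its subspace. Writing $\bar\delta$ for the model decrease at $c_k$, we thus have

$$\bar\delta\ge\chi_kL^2/(2\ell),\qquad \|c_k\|\le L,\qquad \|g_k\|\le CL. \tag{3.15}$$

For a truncated step, with $\alpha=\Delta_k/\|c_k\|<1$,

$$\delta_k=\alpha|\langle g_k,c_k\rangle|-\tfrac12\alpha^2\langle c_k,H_kc_k\rangle\ \ge\ \alpha^2\bar\delta\ \ge\ \chi_k\Delta_k^2/(2\ell). \tag{3.16}$$

In case (b), $\delta_k\ge\frac14|\chi_k|\Delta_k^2$. In case (c), every step with $\|H_k\|\|s_k\|\le\|g_k\|$ passes the test, so $\delta_k\ge\mu\|g_k\|\min(\Delta_k,\|g_k\|)$. With $\pi_k=\max(\|g_k\|,-\chi_k)$, which is bounded, we obtain in all cases

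$$\delta_k\ge\mu\,\pi_k\min(\Delta_k,\pi_k)^2 .$$

Suppose that $\liminf\pi_k>0$. By (3.14), iterations with sufficiently small radius are then successful. So the radii are bounded away from zero, and infinitely many successful iterations each decrease $f$ by a fixed amount. This is impossible, which proves the first claim.

Now let $x_*$ be a critical limit point with $\chi(x_*)>0$, and let $\phi_k=f(x_k)-f(x_*)\ge0$. Near $x_*$, case (a) applies, $\|s_k\|\le C\|g_k\|$ and $\delta_k\ge\mu\|s_k\|^2$. By (3.14), there is a ball $U$ about $x_*$ in which every iteration is successful. We may assume that (3.8) holds in $U$ with $z=x_*$.

Consider consecutive iterates $x_j,\dots,x_k\in U$. The truncated steps from these points have lengths $\Delta_i\le C\phi_j^{1/2}$, by (3.16). Since the radii grow geometrically, their total length is at most $C\phi_j^{1/2}$. A full step satisfies

$$\phi_i-\phi_{i+1}\ge\mu\|g_i\|\|s_i\|\ge\mu\phi_i^\theta\|s_i\|$$

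by (3.15) and (3.8), so that $\|s_i\|\le C(\phi_i^{1-\theta}-\phi_{i+1}^{1-\theta})$. The total length of all these steps is therefore at most $C(\phi_j^{1/2}+\phi_j^{1-\theta})$.

If $x_j$ is close enough to $x_*$, it follows that the later iterates never leave $U$ and that they converge, necessarily to $x_*$. The radii increase while $c_k\to0$, so the steps are eventually full. □

It remains to control the early iterations, which could conceivably lose more rank than $T$ ever does. We borrow from [10] the device of treating the countably many branches of an algorithm separately, for a generic value of its initial parameter. To bound the rank of each branch from below, we continue it analytically to radius zero, where it becomes a power of $T$.

**Theorem 3.8** *Suppose that AF.1 and AF.3 hold. For all but countably many $\Delta_0>0$, the points $x_0$ from which Algorithm 2.2 can converge to a strict saddle with $\chi>0$ form a thin set. If, in addition, no critical point has $\chi=0$, then from every other $x_0$ the iterates converge to a second-order critical point.*

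**Proof.** The second assertion follows from the first and Lemma 3.7. For the first, we may assume that a strict saddle $z$ with $\chi(z)>0$ exists.

By (2.2), $DT(z)=I-B(z)H(z)$, which is the linear map performed by one cycle on the quadratic $\frac12\langle v,H(z)v\rangle$. Lemma 3.4, with $\omega=0$ and $\lambda=\ell$, shows that its powers grow exponentially. Every such $z$ is therefore an unstable fixed point of $T$. By AF.3, $T$ is of type (ii) in Theorem 3.3. Let $p$ and $r$ be given by (3.3).

Each iteration applies to $x_k$ one of the maps

$$x\mapsto T(x),\qquad x\mapsto x+\vartheta\Delta_0d,\qquad x\mapsto x+\vartheta\Delta_0\frac{v(x)}{\|v(x)\|}. \tag{3.17}$$

Here $d\in\mathcal D_0$, $v$ is $g$ or $c$, and $\vartheta$ is zero or of the form $\pm2^{-j}\gamma_1^{j_1}\gamma_2^{j_2}$. There are countably many finite compositions of these maps. Each is a real analytic function $\Phi(x,\Delta_0)$ on the open subset of $\mathbb R^n\times(0,\infty)$ where none of its denominators vanishes. We claim that

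$$\text{the $r\times r$ minors of $\partial\Phi/\partial x$ do not all vanish identically near any point of this set.} \tag{3.18}$$

Let $\Phi$ consist of $N$ maps, and let $(\bar x,\bar\Delta)$ be a point of its domain. We first choose a reference point $x^\circ$. Take $U$ and $\mathcal C$ for $z$ as in Lemma 3.2. If $x^\circ-z\in\mathcal C$ is small enough, the points $T^j(x^\circ)$, $0\le j\le N$, lie in $U$, and by (3.2) none of them is fixed by $T$. Thus $Q$, $c$ and $g$ are nonzero at all of them. Such points $x^\circ$ fill an open set. By the proof of Theorem 3.3, we may therefore also require that $\operatorname{rank}DT^j(x^\circ)\ge r$ for $0\le j\le N$.

By induction along the composition, we construct a connected complex manifold $\mathcal M$, a locally biholomorphic map $(x,\Delta):\mathcal M\to\mathbb C^{n+1}$, a holomorphic map $\Psi:\mathcal M\to\mathbb C^n$, and points $a,b\in\mathcal M$ with two properties.

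- The point $a$ lies over $(\bar x,\bar\Delta)$, and $\Psi$ agrees with the composition formed so far at the real points near $a$.
- The point $b$ lies over $(x^\circ,0)$, and $\Psi=T^j(x)$ on $\{\Delta=0\}$ near $b$, where $j$ is the number of times $T$ has been used.

We start with $\mathcal M=\mathbb C^{n+1}$ and $\Psi=x$. To append $T$, we remove the zeros of $Q\circ\Psi$ and replace $\Psi$ by $T\circ\Psi$. Neither $a$ nor $b$ is removed, and $\mathcal M$ remains connected. To append the second map of (3.17), we add $\vartheta\Delta d$ to $\Psi$.

To append the third map, we first remove the zeros of $Q\circ\Psi$ if $v=c$. We then remove the zeros of $R=\sum_iv_i(\Psi)^2$, which is positive at $a$ and $b$. The pairs $(\xi,\zeta)\in\mathcal M\times\mathbb C$ with $\zeta^2=R(\xi)$ form a two-sheeted covering of $\mathcal M$. We replace $\mathcal M$ by the component that contains $(a,+\sqrt{R(a)})$, and take this point as the new $a$. A component of a covering projects onto the whole connected base, so it also contains a point above $b$, which becomes the new $b$. Finally we add $\vartheta\Delta\,v(\Psi)/\zeta$ to $\Psi$. This term vanishes when $\Delta=0$, so both properties are preserved.

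At the end, the $r\times r$ minors of $\partial\Psi/\partial x$ are holomorphic on $\mathcal M$, and one of them is nonzero at $b$. By the identity theorem, it cannot vanish at all real points near $a$. This proves (3.18).

Let $\psi$ be the sum of the squares of the minors in (3.18), and cover the domain of $\Phi$ by countably many open boxes $W\times I$ contained in it. In each box, $\psi(x,\cdot)$ is not identically zero for some $x\in W$. So only countably many $\Delta_0\in I$ make $\psi(\cdot,\Delta_0)$ vanish identically on $W$. We discard these values for all boxes and all compositions. For any remaining $\Delta_0$, Lemma 3.1(ii) provides a thin set of points $x$ outside which every composition defined at $x$ has rank at least $r$.

By Lemma 3.7, a run that converges to a strict saddle with $\chi>0$ consists of one composition $\Phi$ followed by iterations of $T$. The maps $T^k\circ\Phi$ are themselves compositions, so (3.1) holds outside the thin set just found. Applying Lemma 3.2 to each of the countably many maps $\Phi(\cdot,\Delta_0)$ completes the proof. □

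A generic linear term, which represents a load in discretized variational problems, removes the condition on $\chi$ and turns second-order criticality into minimality.

**Corollary 3.9** *Suppose that $f_b(x)=f(x)-\langle b,x\rangle$ satisfies AF.1 for every $b\in\mathbb R^n$. For almost every $b$, each of the following methods, applied to $f_b$, converges to a local minimizer with positive definite Hessian from every $x_0$ outside a thin set:*

*(i) Algorithm 2.1, under AF.2, AA.1 and AA.2;*

*(ii) Algorithm 2.2, under AF.3, for all but countably many $\Delta_0$.*

**Proof.** By Sard's theorem, almost every $b$ is a regular value of $g$, and then all critical points of $f_b$ have nonsingular Hessians. With Theorem 3.6, this gives (i).

For (ii), note that every $f_b$ attains a minimum on $V_i$. So the gradient of $f|_{V_i}$ maps onto $V_i$, and by Sard's theorem its Jacobian determinant is not identically zero. Hence $Q\not\equiv0$. The set $\{\chi=0\}\subseteq\{Q=0\}$ is then null, and so is its image under $g$. For $b$ outside this image, no critical point of $f_b$ has $\chi=0$, and Theorem 3.8 applies. □

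## 4 Application to multigrid methods and alternating minimization

Consider a hierarchy of grids, as in [5, 6]. Take as test subspaces the prolongation of the coarsest space and the lines spanned by the prolongated coordinate vectors of all other levels. Then $\mathcal D$ consists, up to sign and normalization, of the test directions of [5]. When these subspaces are visited in V-cycle order, $c(x)$ is the result of one V-cycle with Gauss–Seidel smoothing and Galerkin coarse models [15].

Discretized Allen–Cahn and Ginzburg–Landau energies are polynomials with superlinear growth. For almost every load, Corollary 3.9(ii) shows that Algorithm 2.2 finds a strict local minimizer of such an energy from almost every starting point and initial radius. The only eigenvalue problem it solves is on the coarsest grid, which need not resolve any unstable mode.

Nonlinear elasticity illustrates Theorem 3.6. Let $x$ collect the interior nodal values of a continuous piecewise affine deformation $y$ with prescribed boundary values, on the finest of several nested simplicial meshes in $\mathbb R^d$. Consider the compressible neo-Hookean energy

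$$f(x)=\int\Big[\tfrac{\mu_1}2|\nabla y|^2-\mu_1\log\det\nabla y+\tfrac{\mu_2}2(\det\nabla y-1)^2\Big]-\langle b,x\rangle,\qquad\mu_1,\mu_2>0,$$

on the set $\Omega$ where $\det\nabla y>0$ in every element. The Poincaré inequality and the logarithmic barrier give AF.1.

For each interior nodal basis function $\varphi$ of each level, take the test subspace $\{a\varphi\mid a\in\mathbb R^d\}$. The determinant $\det(\nabla y+a\otimes\nabla\varphi)$ is affine in $a$. So the slices are convex, and the curvature along $a\varphi$ is at least $\mu_1\|a\|^2\int|\nabla\varphi|^2$. Thus AF.2 holds.

Every equilibrium is therefore weakly second-order critical, including one that is unstable to buckling. Nevertheless, by Theorem 3.6, multigrid with exact nodal minimization converges from almost every admissible deformation to an equilibrium with positive semidefinite stiffness matrix. This holds for every mesh and every load.

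The same theorem applies to alternating least squares for

$$f(U_1,\dots,U_m)=\|\mathcal A(U_1,\dots,U_m)-b\|^2+\nu\sum_i\|U_i\|^2,$$

where $\mathcal A$ is multilinear. This form includes matrix completion, and approximation or completion in the canonical, Tucker and tensor-train formats. If $\nu>0$, AF.1 and AF.2 hold. Hence, for all data, cyclic or randomized alternating least squares converges to a second-order critical point from almost every starting point. If $\nu=0$, a cyclic sweep is a rational map where its normal matrices are nonsingular. Theorem 3.3(ii) and Lemma 3.4 then show that, from almost every starting point, a run with nonsingular normal matrices does not converge to a strict saddle at which these matrices are also nonsingular.

We end this section with two examples which show that neither analyticity nor AF.2 can be dropped from Theorem 3.6. In both, we minimize alternately in $x$ and $y$, beginning with $x$.

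For the first, let $\psi_0$ be the odd function equal to $t-t^2/2$ on $[0,1]$, to $\frac14\big(1+\cos\frac{\pi(t-1)}2\big)$ on $[1,3]$, and to zero for $t\ge3$. Convolution with a narrow even mollifier gives an odd $C^\infty$ function $\psi$, supported in $[-4,4]$, with $|\psi|\le\frac12$, $|\psi''|\le1$ and $\psi'(0)>0.9$. Let

$$f(x,y)=\tfrac12(x^2+y^2)-\tfrac32\psi(x)\psi(y). \tag{4.1}$$

The level sets are compact and both diagonal entries of the Hessian are at least $\frac14$. The origin is a nondegenerate saddle, because $\frac32\psi'(0)^2>1$. If $|y_0|\ge4$, the first step gives $x=0$ and the second gives $y=0$. Replacing $f$ by $\epsilon^2f(x/\epsilon,y/\epsilon)$ keeps the Hessian bounds and makes the method reach the saddle from every point outside the strip $|y|<4\epsilon$.

The second example is the polynomial

$$f(x,y)=x^2\big[3x^2+(5y-4)x+y^4-5y\big]+y^2. \tag{4.2}$$

The bracket has discriminant $-12y^4+25y^2+20y+16$, which is negative for $|y|\ge2$. It follows that the level sets are compact, and that the first step gives $x=0$ whenever $|y_0|\ge2$. Since

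$$f(0,y)=y^2,\qquad f(x,0)=3x^4-4x^3,\qquad f(1,y)=-1+y^2+y^4,$$

the iterates then move to $(0,0)$, then to $(1,0)$, and stay there. Each of these subproblems has a unique global minimizer. The Hessian at $(1,0)$ is $\begin{pmatrix}12&5\\5&2\end{pmatrix}$, with determinant $-1$. Exact coordinate minimization therefore reaches a nondegenerate saddle from an open set. Since $\chi(1,0)=2$, Theorem 3.8 shows that Algorithm 2.2 avoids this saddle from almost every starting point and initial radius.

## 5 Conclusions and extensions

We have shown that, for the two classes of analytic problems considered, the gap between weak and full second-order criticality affects only a thin set of starting points. Loss of rank can send an open set to a saddle when the objective is merely smooth, but it cannot do so for an analytic self-map of a connected domain. Theorem 3.3 is not specific to subspace methods. It shows, for instance, that the gradient method on an analytic function on $\mathbb R^n$ avoids strict saddles almost surely for every constant positive step size.

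The results are asymptotic and give no bound on the time spent near a saddle. They also say nothing about a particular starting point. A point interpolated from a coarser grid may be exceptional, as in the example of [5, Section 4], but one arbitrarily small random perturbation with a density restores the guarantee.

Three questions remain open. We do not know whether AA.1 can be removed from Theorem 3.6, or whether AF.3 can be weakened to real analyticity in Theorem 3.8. Finally, our order of visits does not depend on the iterates, so the adaptive recursion tests of [6] require a separate analysis.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

[2] Z. Chen, Y. Li and Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

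[3] F. E. Curtis, D. P. Robinson, C. W. Royer and S. J. Wright. Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization. *SIAM Journal on Optimization*, 31:518–544, 2021.

[4] R.-A. Dragomir, X. Jiang, B. Sun and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

[5] S. Gratton, A. Sartenaer and Ph. L. Toint. Second-order convergence properties of trust-region methods using incomplete curvature information, with an application to multigrid optimization. Report 05/08, Department of Mathematics, University of Namur, 2005.

[6] S. Gratton, A. Sartenaer and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM Journal on Optimization*, 19:414–444, 2008.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

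[8] Q. Li, Z. Zhu and G. Tang. Alternating minimizations converge to second-order optimal solutions. In *Proceedings of the 36th International Conference on Machine Learning*, 2019.

[9] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, Bures-sur-Yvette, 1965.

[10] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. Preprint, 2025.

[11] A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rendiconti di Matematica e delle sue Applicazioni*, 14:140–163, 1954.

[12] E. Reich. On the convergence of the classical iterative method of solving linear simultaneous equations. *Annals of Mathematical Statistics*, 20:448–451, 1949.

[13] M. Shub. *Global Stability of Dynamical Systems*. Springer, New York, 1987.

[14] E. Song, Z. Shen and Q. Shi. Block coordinate descent only converge to minimizers. arXiv:1710.09047, 2017.

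[15] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34:581–613, 1992.

[16] Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences*, 6:1758–1789, 2013.
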